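# Spurious Local Minima of Shallow ReLU Neural Networks That No Amount of Neuron Splitting Can Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a ReLU student network that learns $k$ orthonormal ReLU neurons under the Gaussian population squared loss. A standard explanation for the benefit of over-parameterization in this model is that splitting a neuron opens a descent direction at a non-global minimum. We prove that this mechanism can fail to reach the teacher even with an unlimited supply of neurons. For every large $k$, the *infinite-width* objective has a non-global local minimum, with loss between $0.1138/k$ and $0.1139/k$. It lies in a trap that gradient flow cannot leave, whichever neurons are split and however often. Networks in the trap may use all directions except for a set of exponentially small measure. We also disprove the conjecture that the splitting theorem of Safran, Yehudai and Shamir extends to general target vectors: for some linearly independent unit targets, a non-global minimum satisfying its hypotheses remains a local minimum after every sequence of splittings.

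## 1 Introduction

Wide neural networks are often easier to train than narrow networks that can already express the target. A basic model for this phenomenon is the teacher-student objective

$$F(\mathbf w_1,\dots,\mathbf w_n)=\mathbb E_{\mathbf z\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^n[\mathbf w_i^\top\mathbf z]_+-\sum_{i=1}^k[\mathbf v_i^\top\mathbf z]_+\Big)^2\Big],\tag{1}$$

where $\mathbf v_1,\dots,\mathbf v_k$ are orthonormal. It has non-global minima when $n=k$, but they are met much less often after one or two neurons are added [9].

Safran, Yehudai and Shamir [10] proposed a geometric reason. At every non-global minimum with $n\le k$ whose neuron norms sum to at most $k$, some neuron can be split into two parallel neurons so that the result is a saddle. Their argument covers one splitting. Descent may then reach a new minimum of the wider objective, which their theorem does not address. Such a minimum would be harmless if splitting again, as often as needed, led to the teacher. We therefore ask:

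> *Can every non-global minimum be escaped by repeatedly splitting neurons and descending, or does the landscape have traps that survive at infinite width?*

We show that such traps exist:

- For all large $k$ and all $d\ge k$, the infinite-width version of (1) has a non-global local minimum (Theorem 1). It is optimal among all networks whose neurons point into a certain set $T$, which covers all but an $e^{-\Omega(d)}$ fraction of the sphere.
- A whole sublevel set of these networks is invariant under gradient flow, splitting and reweighting. It contains a local minimum at every width $n\ge Ck^3$ (Theorem 2).
- For general target vectors, even the first splitting can fail for every neuron (Theorem 3). This refutes, for the splitting theorem, the conjecture in [10, Sec. 2] that the results there extend to general targets.

Section 2 introduces the infinite-width objective. Section 3 states the results and explains the ideas. The proofs are in the appendices.

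### 1.1 Related Work

**Previous works on Eq. (1).** Safran and Shamir [9] certified spurious minima by computer. Arjevani and Field [1] showed that a few added neurons destabilize several symmetric families of minima. Huang, Loureiro and Sarao Mannelli [5] found numerically that other families survive one added neuron. For absolute-value networks, Zhou, Ge and Jin [12] proved convergence from small loss at every width $n\ge k$. Like them, we separate the ReLU into its linear and even parts.

**Minima at large width.** The closest result is by Zimmermann, Grillo, Balakin and Loho [13]. They give a planar three-neuron teacher with a spurious minimum at every width, obtained by stacking the surplus neurons on one stable unit. That construction does not address what happens when other units are split. Our results allow every choice of splittings, and Theorem 1 holds for the orthonormal teacher. We use two tools that also appear in [13]: the operator $(\partial^2+1)^2$ on a circle of directions, and confinement of minima to the teacher's span. Huang, Pang, Wang and Lin [6] construct minima at all widths for a polynomial target, using signed copies of units.

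**Splitting and infinite width.** Neuron splitting goes back to Fukumizu and Amari [4]. Liu, Wu and Wang [7] turned it into an algorithm and interpreted it as descent in the $\infty$-Wasserstein metric. Wu et al. [11] observed it stalling in experiments and introduced negative copies as a remedy. Global optimality theorems at infinite width [2, 8] assume that the initialization covers all directions, so they do not decide whether local minima exist.

## 2 Preliminaries

**Terminology and Notation.** We write $|\cdot|$ for the Euclidean norm, $\bar{\mathbf w}=\mathbf w/|\mathbf w|$, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\nabla_{\mathbb S}$ for the spherical gradient. The letter $C$ denotes constants independent of $k$ and $d$. For closed $\Omega\subseteq\mathbb S$, let $\mathcal M(\Omega)$ be the set of finite nonnegative measures on $\Omega$.

**Setting.** A measure $\mu$ defines the network $f_\mu(\mathbf z)=\int[\mathbf w^\top\mathbf z]_+\,d\mu(\mathbf w)$. A finite student corresponds to $\sum_i|\mathbf w_i|\delta_{\bar{\mathbf w}_i}$, and the teacher to $\tau=\sum_i\delta_{\mathbf v_i}$. We extend (1) by $F(\mu)=\mathbb E(f_\mu-f_\tau)^2$.

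**Definition 1.** A measure $\mu\ne0$ is an *infinite-width local minimum* if, for some $\delta>0$, we have $F(\mu')\ge F(\mu)$ for every nonnegative $\mu'$ supported within angle $\delta$ of $\operatorname{supp}\mu$.

Thus each neuron may be replaced by any number of neurons, with arbitrary norms and nearby directions. This implies local minimality in the $\infty$-Wasserstein sense of [7].

**Basic Properties of the Objective Function.** For $|\mathbf w|\le1$, let $\sigma_{\mathbf w}(\mathbf z)=\mathbb E_\zeta[\mathbf w^\top\mathbf z+\sqrt{1-|\mathbf w|^2}\,\zeta]_+$, where $\zeta\sim\mathcal N(0,1)$. By [3], $2\pi\,\mathbb E[\sigma_{\mathbf w}\sigma_{\mathbf u}]=\kappa(\mathbf w^\top\mathbf u)$, where

$$\kappa(t)=1+\tfrac\pi2t+\phi(t),\qquad \phi(t)=t\arcsin t+\sqrt{1-t^2}-1=\sum_{j\ge1}\phi_jt^{2j}.$$

Here $\phi'=\arcsin$, $\phi_1=\frac12$ and $\phi_{j+1}/\phi_j=\frac{(2j-1)^2}{(2j+1)(2j+2)}$. In particular, $\phi_2=\frac1{24}$ and $\phi_j=\Theta(j^{-5/2})$. Put $c=\phi(1)=\frac\pi2-1$.

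Let $\mathcal H_d$ be the reproducing kernel Hilbert space of $\kappa(\mathbf w^\top\mathbf u)$ on the closed unit ball, with norm $\|\cdot\|$. Define the *residual potential*

$$R_\mu(\mathbf w)=\int\kappa(\mathbf w^\top\mathbf u)\,d(\mu-\tau)(\mathbf u).$$

For $G\in\mathcal H_d$,

$$\|R_\mu\|^2=2\pi F(\mu),\qquad\langle R_\mu,G\rangle=\int G\,d(\mu-\tau),\tag{2}$$

$$2\pi\big(F(\mu')-F(\mu)\big)=2\int R_\mu\,d(\mu'-\mu)+\|R_{\mu'}-R_\mu\|^2.\tag{3}$$

For a finite student with nonzero neurons,

$$\pi\nabla_{\mathbf w_i}F=R_\mu(\bar{\mathbf w}_i)\bar{\mathbf w}_i+\nabla_{\mathbb S}R_\mu(\bar{\mathbf w}_i).\tag{4}$$

Since $R_\mu(0)=\mu(\mathbb S)-k$, sublevel sets of $F$ have bounded mass, and $F$ attains its minimum on each $\mathcal M(\Omega)$. By (3), a minimizer $\mu$ satisfies

$$R_\mu\ge0\text{ on }\Omega,\qquad R_\mu=0\text{ on }\operatorname{supp}\mu,\qquad\|R_\mu\|^2\le\langle R_\mu,R_{\mu'}\rangle\quad\forall\mu'\in\mathcal M(\Omega).\tag{5}$$

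Finally, $\kappa(\cos s)=\pi-\frac\pi2s^2+\frac13|s|^3+\cdots$ has a Lipschitz second derivative. Hence, on $\mathbb S$,

$$|G|\le\sqrt\pi\|G\|,\qquad|\nabla_{\mathbb S}G|\le\sqrt\pi\|G\|,\tag{6}$$

and the derivative of $G$ along any great circle is $\frac12$-Hölder with constant $C\|G\|$. The first bound in (6) holds on the whole ball.

## 3 Effects of Unlimited Over-parameterization on Non-global Minima

### 3.1 A Non-global Minimum at Infinite Width

**Theorem 1.** *There are absolute constants $\delta>0$ and $k_0$ with the following property. For every orthonormal teacher with $d\ge k\ge k_0$, there is a closed set $T\subset\mathbb S$ with smooth boundary, whose complement has uniform measure at most $e^{-\delta d}$, such that:*

1. *The minimum $F_*$ of $F$ over $\mathcal M(T)$ satisfies $0.1138/k\le F_*\le0.1139/k$.*
2. *For every $\mu$ in the set*
$$\mathcal U=\{\mu\in\mathcal M(T):F(\mu)\le F_*+\delta/k\},$$
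*we have $R_\mu\ge\delta/\sqrt k$ within angle $\delta$ of $\partial T$. On $\partial T$, the outward normal derivative of $R_\mu$ is at least $\delta/\sqrt k$.*
3. *Every minimizer over $\mathcal M(T)$ is supported at angle at least $\delta$ from $\partial T$. It is therefore a non-global infinite-width local minimum.*

The proof is in Appendix A. Its starting point is the known "type II" minimum at $n=k$, which has a neuron near $-\mathbf v_1$ in place of $\mathbf v_1$ and loss about $0.595/k$ [1]. Flipping this neuron creates a purely linear error, which the other neurons almost cancel.

We forbid a cap around $\mathbf v_1$ and minimize over all remaining measures. This problem is convex. The difficulty is to show that its minimizer puts no mass on the boundary of the cap.

As $k\to\infty$, the rescaled potential converges along subsequences to a nonnegative function $R$ of two variables, whose zero set contains the support. We cannot compute $R$, but explicit primal and dual candidates confine it to a small Hilbert ball. On that ball, one explicit linear functional is positive. This single inequality implies that $\mathbf v_1$ is an *isolated* zero of $R$. So a ridge of positive potential surrounds the missing teacher neuron and repels the student's neurons.

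### 3.2 Optimization Under Neuron Splitting

**Theorem 2.** *In the setting of Theorem 1:*

1. *A finite network in $\mathcal U$ remains in $\mathcal U$, and so has loss at least $0.1138/k$, under any sequence of the following operations:*
   - *gradient flow on (1), where a neuron is deleted if it reaches the origin;*
   - *gradient flow on both layers of $\sum_ia_i[\mathbf w_i^\top\mathbf z]_+$, started with $a_i=|\mathbf w_i|$;*
   - *splitting any neuron into parallel neurons;*
   - *reweighting neurons nonnegatively, or adding neurons with directions in $T$, without increasing the loss;*
   - *at a critical point, replacing each neuron by any number of neurons within angle $\delta$ of it, without increasing the loss.*
2. *For every $n\ge2k^3/\delta$, the set $\mathcal U$ contains a local minimum of (1) with loss at most $F_*+2k^2/n$.*
3. *Draw $n$ independent uniform directions from $T$ and fit optimal nonnegative output weights. Almost surely, the result lies in $\mathcal U$ for all large $n$. If the directions are drawn from all of $\mathbb S$ instead, the loss tends to zero almost surely.*

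The proof is in Appendix B. The two distributions in the last item are within total variation distance $e^{-\delta d}$. By the first item, adding neurons in uniformly random directions does not help until exponentially many have been tried.

**Remark 1.** The constants come from a compactness argument, and $k_0$ may be very large. Output weights are nonnegative, as in (1). We do not claim that gradient descent from a standard initialization typically enters $\mathcal U$. We also do not know whether the minimizers in Theorem 1 have finite support.

### 3.3 General Target Vectors

At a critical point, the matrix $H'_{i,i}$ of [10] is a positive multiple of the spherical Hessian of $R_\mu$ at $\bar{\mathbf w}_i$. Theorem 8 of [10] rests on showing that one of these matrices has a negative eigenvalue. Without orthogonality, this can fail for all of them.

**Theorem 3.** *There are linearly independent unit vectors $\mathbf v_1,\dots,\mathbf v_k$ for which (1), with $n=k$, has a non-global local minimum such that $\sum_i|\mathbf w_i|<k$ and every $H'_{i,i}$ is positive definite on $\mathbf w_i^\perp$. This point is an infinite-width local minimum. In particular, every sequence of splittings into nonzero parallel neurons produces another local minimum.*

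The construction again flips one neuron. The linear error is cancelled by tilting the vertices of a hypercube, and the fourth moments of the hypercube hold the tilted neurons in place. The proof is in Appendix C.

## References

[1] Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088, 2022.

[2] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[3] Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[4] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[5] J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[6] L. Huang, L. Pang, T. Wang, and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

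[7] Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. arXiv:1910.02366, 2019.

[8] R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

[9] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968, 2017.

[10] I. Safran, G. Yehudai, and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005, 2020.

[11] L. Wu, M. Ye, Q. Lei, J. D. Lee, and Q. Liu. Steepest descent neural architecture optimization: Escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.

[12] M. Zhou, R. Ge, and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410, 2021.

[13] J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

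# Appendices

## A Proof of Theorem 1

The conclusions weaken as $\delta$ decreases. It therefore suffices to show that every sequence of pairs $d\ge k\to\infty$ has a subsequence on which they hold with a fixed $\delta>0$. We pass to subsequences freely.

Put $L=k-1$, $\eta=L^{-1/2}$ and $\mathbf b=\eta\sum_{l\ge2}\mathbf v_l$. To a vector $\mathbf w$ in the unit ball, associate

$$\xi=(x,y)=(\mathbf v_1^\top\mathbf w,\ \mathbf b^\top\mathbf w)$$

in the closed unit disk $\mathbb D$. The teacher maps to $\delta_e+L\delta_{(0,\eta)}$, where $e=(1,0)$.

The functions in $\mathcal H_d$ that depend only on $\xi$ form a copy of $\mathcal H=\mathcal H_2$. The orthogonal projection $P$ onto it is restriction to the plane of $\mathbf v_1$ and $\mathbf b$. The monomials of degrees $0,1,2,4,6,\dots$ form an orthogonal basis of $\mathcal H$, with

$$\|x^2\|^2=\|y^2\|^2=2,\qquad\|xy\|^2=1,\qquad\|x^2y^2\|^2=4,\qquad\|x^{2j}\|^2=1/\phi_j.$$

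Let $\mathcal V=\operatorname{span}\{1,x,y,\phi(x),y\arcsin x\}$. By the reproducing property, $\mathcal V^\perp$ consists of the even functions that vanish at $0$ and $e$ and have zero derivative along the unit circle at $e$. It contains

$$\mathcal G=\{G\in\mathcal H:\ G\text{ even},\ G(0)=0,\ G=O(1-x^2)\}.$$

### A.1 Good Networks That Avoid $\mathbf v_1$

Let $\Omega=\{\mathbf w\in\mathbb S:x\le\frac12\}$.

**Lemma 1.** *For every $M>0$ and $V\in\mathcal V$, there are $\mu_k'\in\mathcal M(\Omega)$ such that*

$$\Big\|\eta^{-1}R_{\mu'_k}-\frac{(x+My)^2}{2M}-V\Big\|\to0.$$

*Proof.* Fix $s\in\mathbb R$, and vectors $\mathbf p,\mathbf q$ with fixed coordinates in the basis $\mathbf v_1,\mathbf b$. Put $r=M\eta$ and $\mathbf h=\eta^2(\mathbf v_1+M\mathbf b+\eta\mathbf p)$. Take the neurons

$$-\mathbf v_1+\eta\mathbf q,\qquad(1+s\eta^3)\big((1-r)\mathbf v_l+\mathbf h\big),\qquad(1+s\eta^3)(-r\mathbf v_l+\mathbf h)\qquad(l\ge2).$$

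Their directions lie in $\Omega$ for large $k$. Write $X=\mathbf v_1^\top\mathbf z$, $Y=\mathbf b^\top\mathbf z$, $Z_l=\mathbf v_l^\top\mathbf z$ and $H=\mathbf h^\top\mathbf z$. Then

$$[(1-r)Z_l+H]_++[-rZ_l+H]_+=[Z_l]_+-rZ_l+H+t_l,$$

where $t_l=\frac12\big(|(1-r)Z_l+H|+|rZ_l-H|-|Z_l|\big)$. The linear terms sum to $X+\eta\mathbf p^\top\mathbf z$.

Condition on $(X,Y)$, which determines $H$. As a function of $Z_l$, $t_l$ is a tent of height $|H|$ and area $H^2/(2r(1-r))$, whose support shrinks to $0$. The conditional densities of $Z_l$, and of $(Z_l,Z_m)$ for $l\ne m$, are uniformly bounded and converge locally uniformly to standard Gaussian densities.

It follows that the conditional mean of $\eta^{-1}\sum_lt_l$ tends to $(X+MY)^2/(2M\sqrt{2\pi})$. Its conditional second moment tends to the square of this limit, because the diagonal terms contribute $O(L|H|^3/(r\eta^2))=O(\eta)$. Both moments are bounded by fixed polynomials in $|X|,|Y|$, so the convergence holds in $L^2$.

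Also, in $L^2$,

$$[-X+\eta\mathbf q^\top\mathbf z]_+-[X]_+=-X+\eta\mathbf 1_{X<0}\,\mathbf q^\top\mathbf z+o(\eta),\qquad \frac1L\sum_l[Z_l]_+\to\frac1{\sqrt{2\pi}}.$$

Therefore

$$\eta^{-1}(f_{\mu'_k}-f_\tau)=\frac{(X+MY)^2}{2M\sqrt{2\pi}}+\mathbf p^\top\mathbf z+\mathbf 1_{X<0}\,\mathbf q^\top\mathbf z+\frac s{\sqrt{2\pi}}+o_{L^2}(1).$$

Apply the map $g\mapsto2\pi\mathbb E[g\sigma_{\mathbf w}]$, which has norm at most $\sqrt{2\pi}$ from $L^2$ to $\mathcal H_d$. It sends the first term to $\big(1+M^2+(x+My)^2\big)/(2M)$. It sends $1$, $X$, $Y$, $X\mathbf 1_{X<0}$ and $Y\mathbf 1_{X<0}$ to $\sqrt{2\pi}$, $\pi x$, $\pi y$, $-\kappa(-x)$ and $y\kappa'(-x)$. These span $\mathcal V$. ∎

### A.2 The Limiting Potential

We use the constants

$$\alpha=1-\tfrac1{2c}\approx0.124031,\qquad\beta=1-\tfrac2\pi\approx0.363380,$$

$$M=\alpha^{1/4}\approx0.593448,\qquad A=\tfrac1{2\alpha}-1\approx3.031257.$$

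The projections of $x^2$, $xy$ and $y^2$ onto $\mathcal V^\perp$ are

$$E_1=x^2-\phi(x)/c,\qquad E_2=y\big(x-\tfrac2\pi\arcsin x\big),\qquad E_3=y^2.$$

They are orthogonal, with squared norms $2\alpha$, $\beta$ and $2$. The projection of $(x+My)^2/(2M)$ is

$$R_0=\frac{E_1}{2M}+E_2+\frac M2E_3,\qquad\|R_0\|^2=M^2+\beta\approx0.715560.$$

Let $\mu_k$ minimize $F$ over $\mathcal M(\Omega)$. By convexity, we may take it invariant under permutations of $\mathbf v_2,\dots,\mathbf v_k$ and under negation of the orthogonal complement of the teacher's span. Put $\rho_k=R_{\mu_k}/\eta$. By Lemma 1, $\|\rho_k\|$ is bounded. Along a subsequence, $P\rho_k$ converges weakly to some $R\in\mathcal H$. The convergence is uniform on $\mathbb D$, since the kernel is continuous.

**Lemma 2.** *We have $R\in\mathcal V^\perp$, $R\ge0$, and*

$$\|R\|^2\le\liminf\|\rho_k\|^2\le\limsup\|\rho_k\|^2\le\langle R,R_0\rangle.\tag{7}$$

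*Uniformly on the unit ball,*

$$\rho_k(\mathbf w)\ge R(\xi)-o(1),\qquad\text{and}\qquad\rho_k(\mathbf w)=R(\xi)+o(1)\ \text{ on the teacher's span}.\tag{8}$$

*Proof.* By (5) and Lemma 1, $\limsup\|\rho_k\|^2\le\langle R,R_0+V\rangle$ for every $V\in\mathcal V$. This forces $R\perp\mathcal V$ and gives (7).

For $\mathbf w$ in the span, let $\mathbf u$ be its component orthogonal to $\mathbf v_1$ and $\mathbf b$. For a uniformly random permutation $g$ of $\mathbf v_2,\dots,\mathbf v_k$, we have $\mathbb E(\mathbf u^\top g\mathbf u)^2=|\mathbf u|^4/(L-1)$. Average the kernel sections at the points $g\mathbf w$. Invariance, Cauchy–Schwarz and $|\kappa'|\le\pi$ give

$$|\rho_k(\mathbf w)-P\rho_k(\xi)|^2\le\|\rho_k\|^2\,\mathbb E\big[\kappa(|\xi|^2+\mathbf u^\top g\mathbf u)-\kappa(|\xi|^2)\big]\le\frac{\pi\|\rho_k\|^2}{\sqrt{L-1}}.$$

For general $\mathbf w$, convexity of $\kappa$ and negation invariance show that $\rho_k(\mathbf w)$ is at least the value of $\rho_k$ at the projection of $\mathbf w$ onto the span. This proves (8).

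By (5) and (8), $R\ge0$ where $x\le\frac12$. Since $R$ is even, $R\ge0$ everywhere. ∎

**Lemma 3.** *There are a matrix $\Sigma\succeq0$ and a nonnegative measure $\nu$ on $\{\xi\in\mathbb D:x\ge0,\ R(\xi)=0\}\setminus\{0,e\}$, with $\int|\xi|^2(1-x^2)\,d\nu<\infty$, such that for all $G\in\mathcal G$,*

$$\langle R,G\rangle=\Lambda(G):=2\,\partial_x\partial_yG(0)+\operatorname{tr}\big(\Sigma\nabla^2G(0)\big)+\int G\,d\nu.\tag{9}$$

*Proof.* Write $\Lambda_k(G)=\eta^{-1}\int G(\xi)\,d(\mu_k-\tau)$. For $G\in\mathcal H$, (2) gives $|\Lambda_k(G)|\le C\|G\|$ and $\Lambda_k(G)\to\langle R,G\rangle$. In particular,

$$\eta^{-1}\int\big(x^2+(y-\eta)^2\big)(1-x^2)\,d\mu_k\le C.\tag{10}$$

Indeed, this polynomial vanishes on the teacher. It is the sum of an element of $\mathcal H$ of bounded norm and the term $2\eta x^2y$. The latter contributes $O(1)$, because $\int x^2d\mu_k=1+O(\eta)$.

Along a subsequence, the images of $\mu_k/\eta$ thus converge vaguely on $\mathbb D\setminus\{0,\pm e\}$ to a measure $\nu$ with the stated integrability. By (5) and (8), it is carried by $\{R=0\}$.

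We next exclude concentration at the removed points. The polynomial

$$G_j=x^2(1-x^2)\Big(\frac1j\sum_{i=0}^{j-1}x^{2i}\Big)^2$$

is nonnegative and vanishes on the teacher. It has degree $4j$, and $2j$ nonzero coefficients of size $j^{-2}$. So $\|G_j\|^2=O(j^{-1/2})$. Where $1-x^2\le\frac1{2j}$, we have $G_j\ge(1-x^2)/8$. Hence

$$\eta^{-1}\int_{1-x^2\le1/(2j)}(1-x^2)\,d\mu_k\le Cj^{-1/4}.$$

For $r\le\frac12$, (10) and $\mu_k(\mathbb S)=O(\eta^{-2})$ give

$$\eta^{-1}\int_{|\xi|\le r}|\xi|^4\,d\mu_k\le C(r^2+\eta).$$

Consequently $\langle R,G\rangle=\int G\,d\nu$ for all $G\in\mathcal H$ with $G=O(|\xi|^4(1-x^2))$. The teacher contributes only $O(\eta)$ to $\Lambda_k(G)$ for such $G$.

Now take $G=(px+qy)^2(1-x^2)$ and $\tilde G=(px+q(y-\eta))^2(1-x^2)$. The latter is nonnegative and vanishes on the teacher. Expanding their difference,

$$\Lambda_k(G)=\eta^{-1}\int\tilde G\,d\mu_k-2q\int(px+qy)x^2\,d(\mu_k-\tau)+O(\eta).$$

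The measure $x^2\mu_k$ has mass tending to $1$. By (10) and the constraint $x\le\frac12$, its image converges to $\delta_{-e}$. The image of $x^2\tau$ is $\delta_e$. Therefore

$$\langle R,G\rangle\ge\int G\,d\nu+4pq=\int G\,d\nu+2\,\partial_x\partial_yG(0).$$

A linear functional on quadratic forms that is nonnegative on squares is represented by a positive semidefinite matrix. So (9) holds, with some $\Sigma\succeq0$, for $G=(1-x^2)Q$ and every quadratic form $Q$. Each $G\in\mathcal G$ is such a function plus a remainder that is $O(|\xi|^4(1-x^2))$. This proves (9).

Finally, $R$ and the test functions are even, so we may fold $\nu$ onto $\{x\ge0\}$ by $\xi\mapsto-\xi$. ∎

We also use (9) to define $\Lambda(G)$ for even functions outside $\mathcal H$ that are smooth near $0$ and vanish there. If such a function is nonnegative and even in $y$, then $\Lambda(G)\ge0$.

### A.3 A Positive Functional

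Define $\Psi=AE_1-y^2-\frac A2x^2y^2\in\mathcal G$.

**Lemma 4.** *We have $\Lambda(\Psi)>0.009$. All limit points of $\|\rho_k\|^2$ lie in $[0.7152,\,0.7156]$.*

*Proof.* Let

$$\omega(x)=\frac{\frac\pi2x-\arcsin x}c,\qquad\lambda=0.358,\qquad R_1=\frac\lambda{2M}\big(M\omega(x)+y\big)^2.$$

We have $\omega=x+O(x^3)$ and $\omega^2=O(1-x^2)$. We first bound the norm of $W=\omega^2-E_1/\alpha$.

With $q_j=\Gamma(j)^2/\Gamma(j-\frac12)^2$, the Taylor series of $x\arcsin x$ and $\arcsin^2x$ are $\sum2j\phi_jx^{2j}$ and $\sum2\pi q_j\phi_jx^{2j}$. Thus

$$W=\sum_{j\ge2}\phi_jw_jx^{2j},\qquad w_j=\frac{2\pi}{c^2}(q_j-j)+\frac1{c\alpha}.$$

We bound $q_j$ by the classical argument for Wallis ratios. We have $q_j/j\to1$ and $q_{j+1}/q_j=j^2/(j-\frac12)^2$. So the increments of $q_j/(j-b)$ have the sign of $(\frac34-b)j-\frac{1-b}4$. Taking $b=\frac34$ and $b=\frac57$ yields

$$-\tfrac34\le q_j-j\le-\tfrac57\qquad(j\ge2).$$

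The $w_j$ therefore lie in an interval of length $2\pi/(28c^2)$. Their $\phi_j$-weighted mean is zero, because $W(1)=0$. A variance is at most a quarter of the squared range, so

$$\|W\|^2=\sum_{j\ge2}\phi_jw_j^2\le\Big(c-\frac12\Big)\Big(\frac\pi{28c^2}\Big)^2<0.0084.$$

In particular, $R_1\in\mathcal G$. Since $W$ is orthogonal to $x^2$ and $\phi(x)$, it is orthogonal to $E_1$. Using $y\omega=E_2/\beta$, we get the orthogonal decomposition

$$R_1-R_0=\Big(\frac\lambda{M^2}-1\Big)\Big(\frac{E_1}{2M}+\frac M2E_3\Big)+\Big(\frac\lambda\beta-1\Big)E_2+\frac{\lambda M}2W.$$

With $M^2\approx0.352180$, this gives

$$\|R_1-R_0\|^2=\frac{(\lambda-M^2)^2}{M^2}+\frac{(\lambda-\beta)^2}\beta+\frac{\lambda^2M^2}4\|W\|^2<(9.7+8.0+9.5)\cdot10^{-5}<0.0165^2.$$

Since $R_1\ge0$, (9) gives $\langle R,R_1\rangle\ge2\lambda$. On the other hand,

$$\langle R_0,R_1\rangle=\frac{\lambda}{4M^2}\big\langle(x+My)^2,(Mx+y)^2\big\rangle=2\lambda.$$

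Together with (7), this shows that $\langle R-R_0,R-R_1\rangle\le0$. Equivalently,

$$\Big\|R-\frac{R_0+R_1}2\Big\|\le\frac{\|R_1-R_0\|}2<0.00825.$$

Direct computation gives

$$\|\Psi\|^2=(2\alpha+1)A^2+2<3.67^2,\qquad\langle R_0,\Psi\rangle=M(AM^2-1)>0.04,$$

and $\langle R_1,\Psi\rangle=(\lambda/M^2)\langle R_0,\Psi\rangle>0.04$. Hence $\Lambda(\Psi)>0.04-0.00825\cdot3.67>0.009$.

For the last claim, (7) gives $\limsup\|\rho_k\|^2\le\|R_0\|^2$, while

$$\|R\|^2\ge2\langle R,R_1\rangle-\|R_1\|^2\ge\|R_0\|^2-\|R_1-R_0\|^2>0.7152.\qquad∎$$

Put $u=\sqrt{1-x^2}$, and define for $|x|<1$

$$S=u-1+\frac{\phi(x)}c,\qquad\ell_0=\frac{(1-|\xi|^2)^2(1+2x^2)}{u^5}-1+\frac{\phi(x)}c.$$

**Lemma 5.** *On $\mathbb D\setminus\{\pm e\}$, we have $S-y^2/u\ge\Psi$ and $\ell_0\ge2\Psi$.*

*Proof.* We first show that

$$(A+1)E_1\le\min\big\{\tfrac A2x^2u^2,\ u-u^2\big\}.\tag{11}$$

We have $2(A+1)E_1=x^2-\sum_{j\ge2}p_jx^{2j}$, where $p_j=\phi_j/(c-\frac12)$ is a probability vector with $\sum(j-1)p_j=A$. The first bound follows from $x^2-x^{2j}\le(j-1)x^2u^2$.

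Similarly, $2(u-u^2)=x^2-\sum_{j\ge2}p_j'x^{2j}$ for the probability vector $p'_j=2(2j-1)\phi_j$. The ratio $p'_j/p_j$ increases in $j$ and $x^{2j}$ decreases. So $\sum p'_jx^{2j}\le\sum p_jx^{2j}$, which is the second bound.

Note that $\phi(x)/c-1=-u^2-E_1$. The function $S-y^2/u-\Psi$ is affine in $y^2\in[0,u^2]$. Its nonnegativity at the two endpoints is exactly (11).

For the other inequality, write $y^2=su^2$ with $s\in[0,1]$. The first term of $\ell_0$ is at least $(1-s)^2(u^2+3x^2)$, so

$$\ell_0-2\Psi\ge u^2s^2+3x^2(1-s)^2+Asx^2u^2-(2A+1)E_1.$$

By Cauchy–Schwarz, the first two terms sum to at least $x^2u^2\big(s+\sqrt3(1-s)\big)^2\ge3(1-s)x^2u^2$. By (11), $(2A+1)E_1\le(1-\alpha)Ax^2u^2\le2.66\,x^2u^2$. Since $A>3$, the claim follows. ∎

### A.4 The Missing Neuron Is an Isolated Zero

**Lemma 6.** *The function $R$ is smooth on $\{R>0\}$, and $e$ is an isolated zero of $R$ in $\mathbb D$.*

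*Proof.* Let

$$g(\xi,\xi')=\phi(\xi\cdot\xi')-\frac{\phi(x)\phi(x')}c-\frac2\pi yy'\arcsin x\arcsin x'.$$

Write $\xi=(\cos\theta,\gamma\sin\theta)$ with $\theta\in(0,\frac\pi2]$ and $|\gamma|\le1$, and similarly for $\xi'$. Put

$$\Phi(\theta)=\big(\tfrac\pi2-\theta\big)\cos\theta+\sin\theta-1.$$

This entire function equals $\phi(\cos\theta)$ on $[0,\pi]$. For $\xi'$ away from $\pm e$, Taylor expansion shows that $g/\theta^2$ extends to $\theta=0$ as a smooth function of $(\theta,\gamma,\xi')$, with value

$$g_\gamma(\xi')=\frac{S(x')}2+\frac{2\gamma}\pi y'\arcsin x'+\frac{\gamma^2y'^2}{2u'}=\frac{(1+\gamma\gamma')^2}2\,\theta'+O(\theta'^2).\tag{12}$$

By the symmetry of $g$, it follows that $g(\xi,\cdot)\in\mathcal G$ for $\xi\ne\pm e$. It differs from the kernel section at $\xi$ by an element of $\mathcal V$. Hence

$$R(\xi)=\Lambda\big(g(\xi,\cdot)\big).\tag{13}$$

For $\xi$ in a compact subset of $\{R>0\}$ and $R(\xi')=0$, the quantity $|\xi\cdot\xi'|$ stays away from $1$. There, every $\xi$-derivative of $g$ is $O(|\xi'|^2(1-x'^2))$. Differentiating (13) proves smoothness.

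*Step 1: bounds on $g$.* We claim that

$$-C\theta^2\theta'^2\le g\le C\theta^2\theta',\qquad|\partial_\gamma g|\le2\theta^2\theta'.\tag{14}$$

The function $g$ depends on $\gamma,\gamma'$ only through $z=\gamma\gamma'$. Write $\xi\cdot\xi'=\cos\psi$, where $|\theta-\theta'|\le\psi\le\theta+\theta'$. Then

$$\partial_zg=\sin\theta\sin\theta'\Big(\theta+\theta'-\psi-\frac2\pi\theta\theta'\Big)\in\Big[-\frac2\pi\theta^2\theta'^2,\ 2\theta^2\theta'\Big].$$

At $z=-1$,

$$g=\Phi(\theta+\theta')-\Phi(\theta)\Phi(\theta')/c+\tfrac2\pi\Phi'(\theta)\Phi'(\theta').$$

This is entire and symmetric. It vanishes to second order at $\theta=0$, since $\Phi(0)=c$, $\Phi'(0)=0$ and $\Phi''(0)=-\frac\pi2$. So it is $O(\theta^2\theta'^2)$. Integrating in $z$ proves (14).

In the limits below, the test functions converge in $C^2$ on $\{|x'|\le\frac12\}$. This controls the derivative terms of $\Lambda$ and the integral over that region. Only the integral over $\{x'>\frac12\}$ needs attention, and there $\int\theta'^2d\nu<\infty$.

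*Step 2: $\int_{x'>1/2}\theta'\,d\nu<\infty$.* Otherwise the integral diverges on one of the halves $\gamma'\ge0$ and $\gamma'\le0$. That half contains zeros $\xi_j\to e$ of $R$, and we may assume $\gamma_j\to\gamma$. On the same half, $(1+\gamma\gamma')^2\ge1$. Fatou's lemma with (12)–(14) then gives $R(\xi_j)/\theta_j^2\to\infty$, a contradiction.

*Step 3: zeros near $e$ lie on the unit circle.* Suppose that $\xi_j\to e$ are zeros with $|\gamma_j|<1$ and $\gamma_j\to\gamma$. Since $R\ge0$, both $R$ and $\partial_\gamma R$ vanish at $\xi_j$. Divide by $\theta_j^2$. Dominated convergence, using (14) and Step 2, gives $\Lambda(g_\gamma)=\Lambda(\partial_\gamma g_\gamma)=0$. But Lemmas 4 and 5 imply

$$\Lambda(2g_\gamma-2\gamma\,\partial_\gamma g_\gamma)=\Lambda(S-\gamma^2y^2/u)\ge\Lambda(\Psi)>0.$$

*Step 4: zeros on the circle do not accumulate at $e$.* Fix a sign, and put $\xi=(\cos\theta,\pm\sin\theta)$, $r(\theta)=R(\xi)$, $t=\xi\cdot\xi'$ and $\mathcal D=\partial_\theta^2+1$. For $|\xi'|<1$, the relations $t''=-t$ and $(t')^2=|\xi'|^2-t^2$ give

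$$\mathcal D\big(1+\phi(t)\big)=2\sqrt{1-t^2}-\frac{1-|\xi'|^2}{\sqrt{1-t^2}},\qquad\mathcal D^2\big(1+\phi(t)\big)=\frac{(1-|\xi'|^2)^2(1+2t^2)}{(1-t^2)^{5/2}}.$$

For $|\xi'|=1$, the first expression is twice the absolute value of a shifted sine. Applying $\mathcal D$ to it gives positive point masses. Also $\mathcal D^2\Phi=-1$ and $\mathcal D^2\Phi'=0$. So, as distributions in $\theta$,

$$\mathcal D^2g\ge\ell_\theta(\xi'):=\frac{(1-|\xi'|^2)^2(1+2t^2)}{(1-t^2)^{5/2}}-1+\frac{\phi(x')}c.$$

Equality holds for $|\xi'|<1$, and the first fraction is read as $0$ for $|\xi'|=1$. By Fubini's theorem, $\mathcal D^2r\ge\Lambda(\ell_\theta)$. Since $\ell_\theta\ge-C\theta'^2$, Fatou's lemma and Lemma 5 give

$$\liminf_{\theta\to0}\Lambda(\ell_\theta)\ge\Lambda(\ell_0)\ge2\Lambda(\Psi).$$

Thus $\mathcal D^2r\ge0.01$ on some interval $(0,\theta_0)$.

With $z=\tan\theta$, we have $\mathcal Df=\cos^{-3}\theta\;\partial_z^2(f/\cos\theta)$. Therefore $\mathcal Dr/\cos\theta$ is strictly convex in $z$ on this interval, and $r$ is $C^2$ there.

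Suppose that $r$ has three zeros $\theta_1<\theta_2<\theta_3$ in the interval. The nonnegative function $r/\cos\theta$ attains an interior maximum on each of $[\theta_1,\theta_2]$ and $[\theta_2,\theta_3]$. At both maxima, $\mathcal Dr\le0$. Strict convexity gives $r''(\theta_2)=\mathcal Dr(\theta_2)<0$, contradicting $r\ge0$. So there are at most two zeros for each sign. With Step 3, this proves the lemma. ∎

### A.5 Returning to Finite $k$

*The set $T$.* By Lemma 6, there is $a\in(\frac12,1)$ such that $R>0$ on the chord $\{x=a\}$. By Sard's theorem, choose $0<h<\min_{x=a}R$ that is a regular value of $R(x,y)$, viewed as a function on the two-dimensional sphere. Define

$$T=\{\mathbf w\in\mathbb S:\ x\le a,\ R(\xi)\le h\}.$$

Its boundary is $\{x<a,\ R=h\}$. In every dimension,

$$|\nabla_{\mathbb S}(R\circ\xi)|^2=|\nabla R|^2-(\xi\cdot\nabla R)^2.$$

So $\partial T$ is smooth, and on it $|\nabla_{\mathbb S}(R\circ\xi)|\ge c_1$ for a fixed $c_1>0$. Since $R(0)=0$, the set $T$ contains $\{|\xi|\le r_0\}$ for a fixed $r_0>0$. Its complement therefore has measure at most $(1-r_0^2)^{(d-2)/2}$.

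*The minimizer.* Let $\mu_*$ minimize $F$ over measures on $\{x\le a\}$. Then $F(\mu_*)\le F(\mu_k)$. Testing (2) with $x^2(1-x^2)$ gives $\mu_*\{x>\frac12\}=O(\eta)$. By (5), $R_{\mu_k}\ge0$ on $\Omega$, and by (8), $R_{\mu_k}\ge-o(\eta)$ everywhere. So (3) yields

$$\|R_{\mu_*}-R_{\mu_k}\|^2\le-2\int R_{\mu_k}\,d\mu_*=o(\eta^2).\tag{15}$$

By (5), (8) and (15), $R(\xi)\le o(1)$ on $\operatorname{supp}\mu_*$. For large $k$, this support is in the interior of $T$, and $\mu_*$ minimizes $F$ over $\mathcal M(T)$. Lemma 4, (2) and (15) now prove item 1.

*The support lies in the teacher's span.* By the gradient and Hessian formulas in [10, Lemma 1 and Appendix A], the $1$-homogeneous extension of $R_{\mu_*}|_{\mathbb S}$ is $C^2$ away from the origin. At $\mathbf w\in\mathbb S$, its gradient and Laplacian are

$$J(\mathbf w)\mathbf w+\int\kappa'(\mathbf w^\top\mathbf u)\,\mathbf u\,d(\mu_*-\tau)\qquad\text{and}\qquad d\cdot J(\mathbf w),$$

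where $J(\mathbf w)=\int\sqrt{1-(\mathbf w^\top\mathbf u)^2}\,d(\mu_*-\tau)$. Each support point is a local minimum of this extension. There the gradient vanishes and $J\ge0$.

Let $\mathbf w^\circ$ be the component of $\mathbf w$ orthogonal to the span. Pair the gradient with $\mathbf w^\circ$ and integrate:

$$0\ge\iint\kappa'(\mathbf w^\top\mathbf u)\,\mathbf w^{\circ\top}\mathbf u^\circ\,d\mu_*d\mu_*\ge\Big\|\int\mathbf w^\circ\mathbf w^{\circ\top}d\mu_*\Big\|_{\mathrm{Frob}}^2.$$

For the last inequality, expand $\kappa'(t)=\frac\pi2+t+\cdots$. This writes the integrand as $(\mathbf w^{\circ\top}\mathbf u^\circ)^2$ plus positive semidefinite kernels. Hence $\mathbf w^\circ=0$ on the support.

*The barrier.* Now $R_{\mu_*}(\mathbf w)$ depends only on the projection of $\mathbf w$ onto the span. By (8) and (15), $\eta^{-1}R_{\mu_*}-R\circ\xi$ tends to zero uniformly on $\mathbb S$. Its norm is bounded, so its derivatives along great circles are uniformly Hölder. Its spherical gradient therefore also tends to zero uniformly.

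For $\mu\in\mathcal U$, (3) and (5) give $\|R_\mu-R_{\mu_*}\|^2\le2\pi\delta/k$. By (6), the values and spherical gradients of $\eta^{-1}R_\mu$ and $R\circ\xi$ differ by at most $\pi\sqrt{2\delta}+o(1)$. The function $R\circ\xi$ is $2$-Lipschitz, equals $h$ on $\partial T$, and has outward normal derivative at least $c_1$ there. A small fixed $\delta$ thus gives item 2.

Item 3 follows from item 2, since the potential of a minimizer vanishes on its support. ∎

## B Proof of Theorem 2

*Item 1.* No operation increases the loss, so it suffices to keep the directions in $T$.

Under gradient flow on (1), equation (4) shows that $\bar{\mathbf w}_i$ moves along a positive multiple of $-\nabla_{\mathbb S}R_\mu$. The same holds for the two-layer flow, which preserves $a_i=|\mathbf w_i|$. By item 2 of Theorem 1, this velocity points strictly into $T$ at the boundary, so there is no first exit time. Deleting a zero neuron does not change the measure.

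At a critical point, (4) gives $R_\mu(\bar{\mathbf w}_i)=0$. So every direction is at angle at least $\delta$ from $\partial T$, which handles the last operation. The remaining operations keep the directions in $T$ by definition.

*Item 2.* We use Maurey's sampling argument. Let $m=\mu_*(\mathbb S)\le2k$. Sample $n$ directions from $\mu_*/m$ and give each neuron norm $m/n$. The expected loss is at most $F_*+m^2/(2n)\le F_*+2k^2/n$.

A minimizer of (1) among networks with neurons in the closed cone over $T$ exists, obeys this bound, and so lies in $\mathcal U$. Replace any zero neurons by splitting a nonzero one. Optimality of the norms gives $R_\mu(\bar{\mathbf w}_i)=0$, so all directions are interior to $T$. The network is therefore an unconstrained local minimum.

*Item 3.* The samples are almost surely dense in the set from which they are drawn. Every measure on that set is then a weak limit of nonnegative combinations of the samples. So the optimal losses converge to $F_*$ and $0$, respectively. ∎

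## C Proof of Theorem 3

We first allow the teacher measure an atom at the origin of the ball. This atom represents the constant function $\sigma_0$, and (2)–(4) remain valid. We remove it at the end.

### C.1 A Critical Point

Let $D$ be large, and let $\mathbb E$ denote the average over $\mathbf u\in\{\pm D^{-1/2}\}^D$. Work in any dimension $d\ge D+2$, with a unit vector $\mathbf e\perp\mathbb R^D$. Put $x=\mathbf e^\top\mathbf w$, $\mathbf u_\theta=\mathbf u\cos\theta+\mathbf e\sin\theta$ and $\epsilon=1+\frac3{8D}$. Consider

$$\tau=a_+\delta_{\mathbf e}+\mathbb E\,\delta_{\mathbf u}+\theta^2b\,\delta_0,\qquad\mu=a_-\delta_{-\mathbf e}+(1+\epsilon\theta^2)\,\mathbb E\,\delta_{\mathbf u_\theta}.$$

Parameterize the three unknown masses by $(m,p,q)$:

$$a_+-a_-=\theta^2p,\qquad a_++a_-=(1+\epsilon\theta^2)\sin\theta-\tfrac2\pi\theta^2q,\qquad b=\epsilon-p-m.$$

Then $\mu-\tau$ has total mass $\theta^2m$, and

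$$\theta^{-2}R_\mu=B_\theta+m-p\phi(x)+qx,\qquad B_\theta=\theta^{-2}\,\mathbb E\big[(1+\epsilon\theta^2)\phi(\mathbf w^\top\mathbf u_\theta)-\phi(\mathbf w^\top\mathbf u)\big].$$

Fix a vertex $\mathbf u^0$. By symmetry and (4), $\mu$ is critical if $R_\mu(-\mathbf e)=0$, $R_\mu(\mathbf u^0_\theta)=0$, and the derivative of $R_\mu$ along the circle $\vartheta\mapsto\mathbf u^0_\vartheta$ vanishes at $\theta$. These are three linear equations for $(m,p,q)$, whose matrix is invertible at $\theta=0$. We use their solution, and let $\theta\to0$ with $D$ fixed.

Consider first the two terms $\mathbf u=\pm\mathbf u^0$ of $B_\theta$. At $\mathbf u^0_\theta$, their combined value, derivative and spherical Hessian eigenvalues all have the form

$$2^{-D}\theta^{-2}\big[(1+\epsilon\theta^2)\big(\psi(0)+\psi(2\theta)\big)-2\psi(\theta)\big],\qquad\psi\in\{\Phi,\ \Phi',\ \Phi'',\ \Phi'\cot\}.$$

Each such $\psi$ is smooth at $0$, so these contributions are $O(2^{-D})$.

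Let $\mathbb E'$ be the same weighted sum with these two vertices omitted, and let $\chi(t)=\frac12t\phi'(t)-\epsilon\phi(t)$. Pairing $\mathbf u$ with $-\mathbf u$ shows that the rest of $B_\theta$ converges smoothly near $\mathbf u^0$ to

$$\mathbb E'\big[-\chi(\mathbf w^\top\mathbf u)+\tfrac12x^2\phi''(\mathbf w^\top\mathbf u)\big].\tag{16}$$

Near $-\mathbf e$, all of $B_\theta$ converges smoothly to (16) with $\mathbb E$ in place of $\mathbb E'$. Write $t=\mathbf u^\top\mathbf u^0$. Up to errors $O(2^{-D})$, the limiting solution is

$$q=0,\qquad m=\mathbb E'\chi(t),\qquad p=\big(m+\tfrac12\big)/c.$$

### C.2 Every Neuron Is Stable

We have $\mathbb Et^2=D^{-1}$, $\mathbb Et^4=3D^{-2}-2D^{-3}$, $\mathbb Et^6=15D^{-3}+O(D^{-4})$ and $\mathbb Et^8=O(D^{-4})$. Also,

$$\chi(t)=\frac{1-\epsilon}2t^2+\frac{2-\epsilon}{24}t^4+\frac{3-\epsilon}{80}t^6+O(t^8).$$

The event $|t|>\frac12$ is exponentially unlikely. On $|t|\le1-2/D$, the derivatives we use are polynomially bounded in $D$. So we may compute with this expansion. It gives

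$$m=-\tfrac1{16}D^{-2}+O(D^{-3})<0,\qquad p=\tfrac1{2c}+o(1),\qquad b=\alpha+o(1)>0.$$

Since $a_\pm\sim\theta/2$, all masses are positive for small $\theta$.

By symmetry, the limiting spherical Hessian of $\theta^{-2}R_\mu$ at $\mathbf u^0_\theta$ has three scalar blocks. We read them from (16), up to errors $O(2^{-D})$:

- Orthogonally to $\mathbb R^D$ and $\mathbf e$, it is $\mathbb E'[t\chi']=\frac18D^{-2}+O(D^{-3})$.
- Along $\mathbf e$, it is $\mathbb E'[t\chi'+\phi'']-p=\alpha+o(1)$.
- Within $\mathbb R^D$, it is $-\mathbb E'[\mathcal L\chi]/(D-1)$, where $\mathcal Lf=(1-t^2)f''-(D-1)tf'$.

For the last block, the moments give $\mathbb E\mathcal Lt^2=0$, $\mathbb E\mathcal Lt^4=-16D^{-2}+O(D^{-3})$ and $\mathbb E\mathcal Lt^6=O(D^{-3})$. So it equals $\frac23D^{-3}+O(D^{-4})$.

At $-\mathbf e$, every limiting eigenvalue is $\frac\pi2p-1+O(1/D)>0.3$.

Fix $D$ large and then $\theta$ small. The resulting critical point has a positive definite spherical Hessian of $R_\mu$ at every neuron, and less mass than the teacher. This holds in every dimension $d\ge D+2$.

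### C.3 Linearly Independent Unit Targets

The Hessian of $F$ at this network is the sum of two positive semidefinite forms. The first is a positive combination of the spherical Hessians above. It vanishes only on perturbations that rescale the neurons. The second is twice the squared $L^2$ norm of the first variation of the output. It is positive on nonzero rescalings, because neurons with distinct kink hyperplanes are linearly independent.

So $F$ is strongly convex in a ball around the network. By rotation invariance in the extra coordinates, the radius and modulus can be chosen independently of $d$. Hence a sufficiently small $C^2$ perturbation of the teacher's potential near the student directions leaves a nearby critical point with the same strict inequalities. We make three such perturbations.

1. Replace the atom at the origin by $N$ neurons of mass $\theta^2b/N$ along new orthonormal directions $\mathbf o_j$. The teacher's potential changes by $\frac{\theta^2b}N\sum_j\big(\kappa(\mathbf w^\top\mathbf o_j)-1\big)$. Near the student directions, this is $O(N^{-1/2})$ in $C^2$.
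2. Approximate all teacher masses by positive integer multiples of a common number. The teacher is now a list of $k\ge2^D+1$ vectors of equal norm, with repetitions.
3. Take $d\ge k$, and perturb the directions to make them linearly independent.

Rescale the teacher and student together so that the targets have unit norm. Then split student neurons until $n=k$. We have $\sum_i|\mathbf w_i|<k$, and the loss is positive because $R_\mu\ne0$.

Each $\bar{\mathbf w}_i$ is a nondegenerate local minimum of $R_\mu$ on $\mathbb S$, with value $0$. So every $H'_{i,i}$ is positive definite on $\mathbf w_i^\perp$, and $R_\mu\ge0$ near $\operatorname{supp}\mu$. By (3), $F(\mu')\ge F(\mu)$ for every nonnegative $\mu'$ supported there. ∎
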